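# A Sharp Dimension Threshold for Strong Convergence in the Split Common Fixed Point Problem under Linear Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Zhao proved that an algorithm for the split common fixed point problem, for asymptotically quasi-nonexpansive mappings in the intermediate sense, converges strongly if the first mapping is semi-compact. We show that semi-compactness of the second mapping cannot serve instead. For every bounded linear operator with non-closed range, strong convergence can fail when the first mapping is the identity and the second is the projection onto a three-dimensional convex set, which may be compact or a cone. Dimension three is the least possible. Under the Lipschitz, summability, consistency and parameter conditions of Ma and Zhao, the algorithm converges strongly whenever both mappings satisfy linear error bounds and their fixed point sets have total dimension at most two modulo closed subspaces.

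**Mathematics Subject Classifications:** 47H09, 47J25, 65J20

**Keywords:** Split common fixed point problem; Landweber iteration; Semi-compactness; Strong convergence; Hilbert space

## 1 Introduction and Preliminaries

Throughout, $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for $q\in C$ with $Aq\in Q$. When $C$ and $Q$ are the fixed point sets of mappings $S:H_1\to H_1$ and $T:H_2\to H_2$, this is the split common fixed point problem [2], with solution set
$$\Gamma=\{q\in F(S):Aq\in F(T)\}.$$

The standard method for the first problem is Byrne's CQ algorithm [3]. For $C=H_1$ it is the Landweber iteration
$$x_{n+1}=x_n+\gamma_nA^*(P_Q-I)Ax_n, \tag{1.1}$$
where $P_Q$ is the metric projection. Moudafi [4] proved weak convergence of a related method for quasi-nonexpansive mappings. Ma and Zhao [5] then studied the algorithm
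$$\begin{cases}u_n=x_n+\gamma A^*(T^n-I)Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n,\end{cases}\qquad n\ge1. \tag{1.2}$$
(Their formula prints $S^ny_n$, but their proof uses $S^nu_n$.)

A self-mapping $T$ of a Hilbert space $H$ is *uniformly $L$-Lipschitzian* if all its powers are $L$-Lipschitzian. It is *asymptotically quasi-nonexpansive in the intermediate sense* if $F(T)\ne\emptyset$ and there are errors $0\le\xi_n\to0$ with
$$\|T^ny-p\|\le\|y-p\|+\xi_n\qquad(y\in H,\ p\in F(T),\ n\ge1). \tag{1.3}$$
It is *semi-compact* if every bounded sequence with $y_n-Ty_n\to0$ has a strongly convergent subsequence. The standing conditions of [5] are the following.

- **(C1)** $S$ and $T$ are uniformly $L$-Lipschitzian and satisfy (1.3) with $\sum\xi_n<\infty$.
- **(C2)** $0<\gamma<1/\|A\|^2$, and $\alpha_n\in(\alpha,1-\alpha)$ for some $\alpha>0$.
- **(C3)** $\Gamma\neq\emptyset$.

By [5, Theorem 2.1], these conditions and demiclosedness of $I-S$ and $I-T$ at zero give weak convergence of (1.2). The convergence is strong if $S$ is also semi-compact. We ask whether the compactness can be placed on $T$, and how small the fixed point sets must be for it to become unnecessary.

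Failure of strong convergence is known from the examples of Genel and Lindenstrauss [6] and Hundal [7]. Xu [8] used Hundal's example for the CQ algorithm. Simpler versions of that example are due to Matoušková and Reich [9] and, recently, Bauschke and Tung [10]. The cones in these examples are generated by curves spanning an infinite-dimensional space. In the positive direction, strong convergence is known for affine sets and under compactness or regularity assumptions; see Bauschke and Borwein [11] for alternating projections. Cegielski, Reich and Zalas [12] proved it for CQ-type methods under regularity assumptions when $A$ has closed range.

To state our results, call $\dim K$ the dimension of the affine hull of $K$. The *reduced dimension* $\operatorname{rdim}D$ of a set $D$ is the least value of $\dim K$ over all representations
$$D=N+K,\qquad N\text{ a closed linear subspace},\quad K\subset N^\perp\text{ closed and convex}.$$
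It is $\infty$ if no finite-dimensional $K$ is possible. Closed affine subspaces have reduced dimension $0$, half-spaces and segments have reduced dimension $1$, and planar discs have reduced dimension $2$. We say that $T$ satisfies a *linear error bound* if on each bounded set there is $\kappa$ with
$$d(y,F(T))\le\kappa\|y-Ty\|.$$
This is the bounded linear regularity of [12]. Every metric projection satisfies it with $\kappa=1$.

We prove two complementary results.

- If the range of $A$ is not closed, then (1.2) can fail to converge strongly with $S=I$ and $T=P_Q$, where $\Gamma\ne\emptyset$ and $Q$ is a compact convex set of dimension **three** (Theorem 2.1).
- Under (C1)–(C3) and linear error bounds for $S$ and $T$, (1.2) converges strongly for every $A$ if $\operatorname{rdim}F(S)+\operatorname{rdim}F(T)$ is at most **two** (Theorem 2.3).

The example borrows from [6, 7] the idea of turning an orbit through many small angles, and from [7] the idea of lifting a curve by a rapidly decreasing height. The new point is that the spectrum of $A^*A$ supplies the infinitely many directions, so the same three dimensions of $Q$ can be used again and again. In a plane, an area estimate (Lemma 1.2) prevents this.

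We begin with the basic estimates. Squaring (1.3) gives
$$2\langle y-T^ny,\,y-p\rangle\ge\|y-T^ny\|^2-\xi_n(2\|y-p\|+\xi_n). \tag{1.4}$$
The factor multiplying $\xi_n$ is missing from [5, Proposition 1.1], so we repeat the short argument of [5] with it included.

**Proposition 1.1.** *Assume (C1)–(C3). For (1.2), put $r_n=Ax_n-T^nAx_n$ and $s_n=u_n-S^nu_n$. Then $\lim\|x_n-q\|$ exists for each $q\in\Gamma$, and*
$$\sum_n\big(\|r_n\|^2+\|s_n\|^2+\|Ax_n-TAx_n\|^2+\|u_n-Su_n\|^2\big)<\infty .$$

**Proof.** By (1.4),
$$\|u_n-q\|^2\le\|x_n-q\|^2-\gamma(1-\gamma\|A\|^2)\|r_n\|^2+\gamma\xi_n(2\|A\|\|x_n-q\|+\xi_n),$$
$$\|x_{n+1}-q\|^2\le\|u_n-q\|^2-\alpha^2\|s_n\|^2+\xi_n(2\|u_n-q\|+\xi_n).$$
Thus $a_n=1+\|x_n-q\|^2$ satisfies $a_{n+1}\le(1+c_1\xi_n)a_n-c_2(\|r_n\|^2+\|s_n\|^2)$ with constants $c_1,c_2>0$. Hence $a_n$ converges, and $\|r_n\|$ and $\|s_n\|$ are square summable. So are $\|x_{n+1}-x_n\|$ and $\|u_{n+1}-u_n\|$. For any sequence $\{y_n\}$ and $n\ge2$,
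$$\|y_n-Ty_n\|\le\|y_n-T^ny_n\|+L(1+L)\|y_n-y_{n-1}\|+L\|y_{n-1}-T^{n-1}y_{n-1}\|.$$
Apply this to $y_n=Ax_n$, and apply its analogue for $S$ to $y_n=u_n$. ∎

If $\langle\cdot,\cdot\rangle_l$ is an inner product on a plane $E$, its *area factor* $D_l$ is the square root of the Gram determinant of a fixed basis of $E$.

**Lemma 1.2.** *Let $\langle\cdot,\cdot\rangle_l$ be inner products on a plane $E$ with $\|\cdot\|_l\le\|\cdot\|_{l+1}$ and $D_{l+1}\ge2D_l$. Suppose that $\|p_l\|_l=1$ and $\sum_l(1-\langle p_l,p_{l+1}\rangle_l)<\infty$. Then $p_l$ does not tend to $0$ in $E$.*

**Proof.** Define $\theta_l\ge0$ by $\theta_l^2=2-2\langle p_l,p_{l+1}\rangle_l$. Put $f_l=\langle p_l,\cdot\rangle_l$, and write $\|\cdot\|_l^*$ for the dual norms, which decrease with $l$. Since $\|p_{l+1}\|_l\le1$ and $\|f_l\|^*_{l+1}\le1$, expanding the squares gives
$$\|p_{l+1}-p_l\|_l\le\theta_l,\qquad\|f_{l+1}-f_l\|_{l+1}^*\le\theta_l .$$
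Complete $p_l$ to a basis $p_l,p_l'$ that is orthonormal for $\langle\cdot,\cdot\rangle_l$. For functionals $f,g$, let $f\wedge g$ be the determinant of their values on the fixed basis. Then
$$|f\wedge g|=D_l\,|f(p_l)g(p_l')-f(p_l')g(p_l)|\le D_l\|f\|_l^*\|g\|_l^* .$$
Fix $J$. For $l\ge J$ we have $\|f_J\|_l^*\le1$, and hence
$$|f_J(p_l')|=\frac{|f_J\wedge f_l|}{D_l}\le\sum_{m=J}^{l-1}\frac{|f_J\wedge(f_{m+1}-f_m)|}{D_l}\le\sum_{m=J}^{l-1}2^{m+1-l}\theta_m .$$
Also $p_{l+1}-p_l=-\frac12\theta_l^2p_l+t_lp_l'$ with $|t_l|\le\theta_l$. Therefore
$$\sum_{l\ge J}|f_J(p_{l+1}-p_l)|\le\frac12\sum_{l\ge J}\theta_l^2+\sum_{J\le m<l}2^{m+1-l}\theta_m\theta_l\le\frac52\sum_{l\ge J}\theta_l^2 .$$
For large $J$ this is at most $1/2$. Since $f_J(p_J)=1$, we get $f_J(p_l)\ge1/2$ for all $l\ge J$. ∎

## 2 Main Results

**Theorem 2.1.** *Suppose that the range of $A$ is not closed, and let $0<\varepsilon<1/3$. There are a unit vector $x_1\in H_1$ and a three-dimensional closed convex set $Q\subset H_2$, containing no line, such that:*

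*(I) $A^{-1}(Q)=\ker A$.*

*(II) For all positive steps with $\sup\gamma_n<2/\|A\|^2$ and $\sum\gamma_n=\infty$, the sequence (1.1) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge1-3\varepsilon$ for every $n$.*

*The set $Q$ can be taken to be compact, or to be a cone. In particular, with $S=I$ and $T=P_Q$, the sequence (1.2) does not converge strongly for any parameters satisfying (C2).*

**Proof.** There are five steps. The first three do not involve $A$.

**Step 1. A curve in the plane.**

Let $W=2^{-1/2}\operatorname{diag}(\frac23,\frac12)$. For $i\ge0$ put $p_i=W^i(1,1)$ and $p_i'=W^i(-\frac13,-\frac12)$. Direct computation gives
$$p_{i+1}=\frac{p_i+p_i'}{\sqrt2},\qquad 6p_{i+1}'=\frac{p_i'-p_i}{\sqrt2}.$$
Let $[\cdot,\cdot]_i$ be the inner product on $\mathbb R^2$ for which $p_i,p_i'$ are orthonormal. Then $p_{i+1},6p_{i+1}'$ are also orthonormal for it. So the functional $\chi_i=\frac{\sqrt{35}}6[p'_{i+1},\cdot]_{i+1}$ satisfies
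$$[y,y']_{i+1}=[y,y']_i+\chi_i(y)\chi_i(y'),\qquad\chi_i(p_{i+1})=0. \tag{2.1}$$
Moreover, $[y,y]_i=[W^{-i}y,W^{-i}y]_0\to\infty$ for $y\ne0$.

Choose positive integers $\nu_i$ with $\sum1/\nu_i\le\varepsilon$. List the vectors
$$\cos t\;p_i+\sin t\;p_i',\qquad t=\frac{j\pi}{4\nu_i},\quad i\ge0,\quad0\le j<\nu_i,$$
in lexicographic order of $(i,j)$ as $a_0,a_1,\dots$. They lie in $(0,1]^2$. The slope of such a vector (second coordinate divided by first) is
$$\Big(\frac34\Big)^i\,\frac{1-\frac12\tan t}{1-\frac13\tan t},$$
so the slopes of the $a_m$ strictly decrease.

If $a_m$ comes from the index $i$, put $g_m=[\cdot,\cdot]_i$ and $\theta_m=\pi/(4\nu_i)$. Then $a_m$ and $a_{m+1}$ are unit vectors for $g_m$, and
$$g_m(a_m,a_{m+1})=\cos\theta_m,\qquad g_{m+1}(a_{m+1},\cdot)=g_m(a_{m+1},\cdot),\qquad\sum_m(1-\cos\theta_m)\le\frac\varepsilon2. \tag{2.2}$$

**Step 2. A cone in $\mathbb R^3$.**

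Put $C_m=4\max_{j\le m}g_m(a_j,a_j)^{1/2}/\sin^2\theta_m$, so that $C_m\ge4$. For $0<\rho_m\le\cos\theta_m$ define
$$\psi_m=g_m(a_m-\rho_ma_{m+1},\cdot),\qquad\tau_m=\rho_m\,\frac{\psi_m(a_{m+1})}{\psi_m(a_m)}.$$
Here $\psi_m(a_m)\ge\sin^2\theta_m$ and $\psi_m(a_{m+1})=\cos\theta_m-\rho_m$.

On vectors with positive first coordinate, $\psi_m$ has the sign of an affine function of the slope. If $\rho_m=\cos\theta_m$, it follows that $\psi_m(a_{m+2})<0$, and clearly $\tau_m=0$. We can therefore fix $\rho_m<\cos\theta_m$ so close to $\cos\theta_m$ that
$$\cos\theta_m-\rho_m\le2^{-m-2}\varepsilon,\qquad\psi_m(a_{m+2})<0,\qquad0<\tau_m\le1/C_{m+1}.$$
Since $\psi_m(a_{m+1})>0$, the same sign argument gives $\psi_m(a_j)<0$ for all $j\ge m+2$.

Set
$$R_m=\prod_{j<m}\rho_j\in[1-\varepsilon,1],\qquad y_m=R_ma_m,\qquad z_m=\prod_{j<m}\tau_j,\qquad c_m=(y_m,z_m)\in[0,1]^3 .$$
The heights $z_m$ decrease strictly to $0$. Let $K$ be the closed convex cone generated by the $c_m$, and let
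$$\varphi_m(y,z)=R_m\Big(\psi_m(y)-\psi_m(y_m)\frac z{z_m}\Big).$$
We claim that
$$\varphi_m(c_m)=\varphi_m(c_{m+1})=0,\qquad\varphi_m\le0\ \text{ on }K. \tag{2.3}$$
The equalities follow from the definitions. For $j\ge m+2$, both terms of $\varphi_m(c_j)$ are negative. For $j<m$, we have $\psi_m(y_j)\le2g_m(a_j,a_j)^{1/2}$ and $\psi_m(y_m)\ge\frac12\sin^2\theta_m$. Hence
$$\frac{\psi_m(y_j)}{\psi_m(y_m)}\le C_m\le\frac1{\tau_{m-1}}\le\frac{z_j}{z_m},$$
which proves (2.3).

The cone $K$ lies in the nonnegative orthant. It is three-dimensional, because $c_0,c_1$ are independent and $\varphi_0(c_2)<0$.

**Step 3. A sequence of functionals.**

Define $h_0=0$ and $h_{m+1}z_{m+1}=h_mz_m+R_m\psi_m(y_m)/z_m$. Then $h_m$ increases strictly to infinity. By (2.2), the forms $\widehat g_m((y,z),(y',z'))=g_m(y,y')+h_mzz'$ satisfy
$$\widehat g_m(c_m,\cdot)-\widehat g_{m+1}(c_{m+1},\cdot)=\varphi_m. \tag{2.4}$$

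We now list functionals $\ell_1,\ell_2,\dots$ on $\mathbb R^3$ and points $b_2,b_3,\dots$. Start with $\ell_1(y,z)=[p_0,y]_0$, $\ell_2(y,z)=[p_0',y]_0$ and $b_2=c_0$. For $m=0,1,\dots$ in turn, do the following.

- Append the functional $(h_{m+1}-h_m)^{1/2}z$ together with the point $c_{m+1}$.
- If $a_{m+1}=p_{i+1}$ for some $i$, then also append the functional $\chi_i(y)$ together with the same point $c_{m+1}$.

Put $G_k(b,b')=\sum_{j\le k}\ell_j(b)\ell_j(b')$. By (2.1), this form equals $\widehat g_{m+1}$ once the index $m$ has been treated. From (2.1), (2.3) and (2.4) we obtain:

(a) $G_2(b_2,b_2)=1$, and $G_k(b_k,b_k)\ge(1-\varepsilon)^2$ for all $k\ge2$.

(b) $\sum_j\ell_j(b)^2=\infty$ for every $b\neq0$.

(c) Each $k\ge2$ is either *idle* or *active*. Idle means that $b_{k+1}=b_k$ and $\ell_{k+1}(b_k)=0$. Active means that $\ell_{k+1}(b_k)>0$, $\ell_{k+1}(b_{k+1})>0$, and the functional
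$$G_k(b_k,\cdot)-G_{k+1}(b_{k+1},\cdot) \tag{2.5}$$
is nonpositive on $K$ and vanishes at $b_k$ and $b_{k+1}$. Infinitely many $k$ are active.

**Step 4. The set $Q$.**

Since the range of $A$ is not closed, the spectrum of $A^*A$ contains arbitrarily small positive numbers. We shall choose such numbers $\sigma_j$ with $\sigma_{j+1}\le\sigma_j/4$. We shall also choose unit vectors $w_j$ in the spectral subspaces of small open intervals around $\sigma_j$, contained in $[\sigma_j/2,3\sigma_j/2]$.

These intervals are disjoint, so the $w_j$ are orthonormal. Also $\|Aw_j\|^2\le2\sigma_j$. Let $\widetilde w_j$ be the vector in the same spectral subspace with $A^*A\widetilde w_j=w_j$. Shrinking the interval makes $\|w_j-\sigma_j\widetilde w_j\|$ as small as we wish.

Put $Z_k=\sum_{j\le k}\ell_j(b_k)w_j$. By (a), $\|Z_2\|=1$ and $\|Z_k\|\ge1-\varepsilon$. For idle $k$ we have $Z_{k+1}=Z_k$. For active $k$ write
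$$d_k=Z_k-Z_{k+1}=\sum_{j\le k+1}d_{kj}w_j,\qquad\widetilde d_k=\sum_{j\le k+1}d_{kj}\widetilde w_j,\qquad\mu_k=\sigma_{k+1}\frac{\ell_{k+1}(b_k)}{\ell_{k+1}(b_{k+1})}>0 .$$
The numbers $d_{kj}$ are determined by Step 3, and $\sum_jd_{kj}\ell_j$ is the functional (2.5). Since $d_{k,k+1}=-\ell_{k+1}(b_{k+1})$, we have
$$e_k:=\ell_{k+1}(b_k)w_{k+1}+\mu_k\widetilde d_k=\mu_k\sum_{j\le k}d_{kj}\widetilde w_j+\ell_{k+1}(b_k)\big(w_{k+1}-\sigma_{k+1}\widetilde w_{k+1}\big). \tag{2.6}$$

Let $\bar\gamma=2/\|A\|^2$, $\delta_k=2^{-k}\varepsilon$, $|\ell_j|=\max_{b\in[0,1]^3}|\ell_j(b)|$ and $\omega_k=\sum_{j>k+1}|\ell_j|\,\|Aw_j\|$. We arrange that, for each active $k$ and some $t_k>0$,
$$\|e_k\|\le\delta_k,\qquad\bar\gamma\mu_k\le1,\qquad\exp(-\mu_kt_k)\|d_k+e_k\|\le\delta_k,\qquad(t_k+\bar\gamma)\|A\|\omega_k\le\delta_k. \tag{2.7}$$
This is done inductively. Once $w_1,\dots,w_k$ are fixed, (2.6) shows that the first two inequalities hold if $\sigma_{k+1}$, and then its interval, are small enough. Next $t_k$ is fixed so that the third holds. The fourth is ensured by taking each $\sigma_j$ so small that
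$$|\ell_j|\sqrt{2\sigma_j}\le\frac{2^{-j}\delta_k}{(t_k+\bar\gamma)\|A\|}\qquad\text{for all active }k\le j-2 .$$
Each $\sigma_j$ is thus subject to finitely many positive upper bounds, all determined before it is chosen.

Define the linear map $\Lambda:\mathbb R^3\to H_2$ by the absolutely convergent series
$$\Lambda b=\sum_j\ell_j(b)Aw_j .$$
Let $Q=\Lambda(K')$, where $K'$ is either $K$ or $K\cap[0,1]^3$. We have
$$\langle\Lambda b,A\widetilde w_j\rangle=\ell_j(b). \tag{2.8}$$
If $Ax=\Lambda b$, then (2.8) gives $\langle x,w_j\rangle=\ell_j(b)$ for all $j$. By Bessel's inequality and (b), $b=0$. Hence $\Lambda$ is injective, $Q$ is closed, three-dimensional and contains no line, and (I) holds.

**Step 5. The orbit of $x_1=Z_2$ passes near every $Z_k$.**

Write $U_\gamma=I-\gamma A^*(I-P_Q)A$. Since $I-P_Q$ is firmly nonexpansive,
$$\|U_\gamma x-U_\gamma x'\|^2\le\|x-x'\|^2-\gamma(2-\gamma\|A\|^2)\|(I-P_Q)Ax-(I-P_Q)Ax'\|^2. \tag{2.9}$$
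In particular $U_\gamma$ is nonexpansive for $0<\gamma\le\bar\gamma$. Also $U_\gamma0=0$.

Fix an active $k$. For $s\in[0,1]$ put $b(s)=sb_k+(1-s)b_{k+1}\in K'$ and
$$\zeta(s)=Z_{k+1}+s(d_k+e_k)=\sum_{j\le k+1}\ell_j(b(s))w_j+s\mu_k\widetilde d_k .$$
Then $A\zeta(s)$ is within $\omega_k$ of $\Lambda b(s)+s\mu_kA\widetilde d_k$. By (2.8) and (c),
$$\langle A\widetilde d_k,\Lambda b-\Lambda b(s)\rangle\le0\qquad(b\in K').$$
So $P_Q$ maps $\Lambda b(s)+s\mu_kA\widetilde d_k$ to $\Lambda b(s)$. Since $I-P_Q$ is nonexpansive and $A^*A\widetilde d_k=d_k$, we get
$$\|A^*(I-P_Q)A\zeta(s)-s\mu_kd_k\|\le\|A\|\omega_k .$$
Consequently, for $0<\gamma\le\bar\gamma$,
$$\|U_\gamma\zeta(s)-\zeta((1-\gamma\mu_k)s)\|\le\gamma\mu_ks\,\delta_k+\gamma\|A\|\omega_k. \tag{2.10}$$

Given $n$, let $n'>n$ be the first index with $\sum_{n\le i<n'}\gamma_i\ge t_k$. Put $s^{(n)}=1$ and $s^{(i+1)}=(1-\gamma_i\mu_k)s^{(i)}$. Then
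$$\sum_{n\le i<n'}\gamma_i\mu_ks^{(i)}\le1,\qquad\sum_{n\le i<n'}\gamma_i\le t_k+\bar\gamma,\qquad s^{(n')}\le\exp(-\mu_kt_k).$$
Nonexpansiveness, (2.10) and (2.7) give $\|x_{n'}-\zeta(s^{(n')})\|\le\|x_n-\zeta(1)\|+2\delta_k$. By (2.7), $\zeta(1)$ is within $\delta_k$ of $Z_k$, and $\zeta(s^{(n')})$ is within $\delta_k$ of $Z_{k+1}$. Hence
$$\|x_{n'}-Z_{k+1}\|\le\|x_n-Z_k\|+4\delta_k .$$
Since $\sum_{k\ge2}4\delta_k=2\varepsilon$, induction on $k$ gives arbitrarily large $n$ with $\|x_n\|\ge1-3\varepsilon$. As $\|x_n\|$ is nonincreasing, this bound holds for every $n$.

Finally, (2.9) with $x'=0$ gives $\sum\gamma_nd(Ax_n,Q)^2<\infty$. Moreover,
$$d(Ax_{n+1},Q)\le\|(I-\gamma_nAA^*)(I-P_Q)Ax_n\|\le d(Ax_n,Q).$$
Thus $d(Ax_n,Q)\to0$, and by (I) all weak cluster points of $\{x_n\}$ lie in $\ker A$. Every $x_n$ lies in $(\ker A)^\perp$, so $x_n\rightharpoonup0$. This proves (II).

For $S=I$ and $T=P_Q$ we have $T^n=P_Q$, so (1.2) is (1.1) with constant steps. ∎

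We next prove that two dimensions do not allow such an example. The result concerns general sequences, so it applies to more than one algorithm.

**Theorem 2.2.** *Let $B:H\to Y$ be a bounded linear operator between real Hilbert spaces. Let $K\subset Y$ be closed and convex, with $\dim K\le2$ and $B^{-1}(K)\ne\emptyset$. Suppose that $x_{n+1}=x_n-B^*v_n$ for $n\ge1$, where*

*(1) $\sum\|v_n\|^2<\infty$ and $\sum d(Bx_n,K)^2<\infty$;*

*(2) $\langle v_n,b-Bx_n\rangle\le\eta_n(1+\|b\|)$ for all $b\in K$, with $\eta_n\ge0$ and $\sum\eta_n<\infty$.*

*Then $\{x_n\}$ converges strongly to a point of $B^{-1}(K)$.*

**Proof.** There are four steps.

**Step 1. Weak convergence and a choice of times.**

For $q\in B^{-1}(K)$,
$$\|x_{n+1}-q\|^2=\|x_n-q\|^2+2\langle v_n,Bq-Bx_n\rangle+\|B^*v_n\|^2,$$
so $\lim\|x_n-q\|$ exists. By (1), all weak cluster points lie in $B^{-1}(K)$. By Opial's lemma [13], these two facts imply weak convergence to a point of $B^{-1}(K)$.

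After a translation, which only multiplies $\eta_n$ by a constant, we may assume that $x_n\rightharpoonup0$ and $0\in K$. Enlarging $Y$ if necessary, we fix a two-dimensional subspace $E\supset K$. Since $x_n-x_1\perp\ker B$, we have $x_1\perp\ker B$. It remains to prove that $\liminf\|x_n\|=0$.

For $k\ge0$, let $n_k$ minimize $d(Bx_n,K)$ over $2^k\le n<2^{k+1}$. Put
$$X_k=x_{n_k},\qquad V_k=\sum_{n<n_k}v_n,\qquad b_k=P_KBX_k,\qquad\varepsilon_k=2^{k/2}d(BX_k,K)+2^{-k/2}\|V_k\| .$$
By the Cauchy–Schwarz inequality,
$$2^{-k/2}\|V_k\|\le\sum_{j\le k}2^{(j-k)/2}\Big(\sum_{2^j\le n<2^{j+1}}\|v_n\|^2\Big)^{1/2}.$$
Hence (1) and Young's convolution inequality give $\sum\varepsilon_k^2<\infty$. Also $b_k\rightharpoonup0$ and $b_k\in E$, so $b_k\to0$.

**Step 2. A scale of norms.**

We use the operators $M_k=BB^*+2^{-k}I$ of Tikhonov regularization. On $Y$ put
$$\langle y,y'\rangle_k=\langle M_k^{-1}y,y'\rangle,\qquad\Delta_k(y)=\|y\|_{k+1}^2-\|y\|_k^2 .$$
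We have $M_{k+1}^{-1}-M_k^{-1}=2^{-k-1}M_k^{-1}M_{k+1}^{-1}$ and $M_{k+1}\ge\frac12M_k$. Therefore
$$0\le\Delta_k(y)\le2^{-k}\|M_k^{-1}y\|^2\le\|y\|_k^2\le2^k\|y\|^2. \tag{2.11}$$
Since $BB^*\le M_k$, we also have $\|Bx\|_k\le\|x\|$ and $\|B^*M_k^{-1}y\|\le\|y\|_k$.

Let $c=Bx_1$, so that $\sum_k\Delta_k(c)\le\|x_1\|^2$. Since $X_k=x_1-B^*V_k$, we may set
$$\beta_k=c-M_kV_k=BX_k-2^{-k}V_k .$$
Using (2.11) and $c-b_k=M_kV_k+(\beta_k-b_k)$, we obtain
$$\|\beta_k-b_k\|_k\le\varepsilon_k,\qquad\Delta_k(c-b_k)\le4\varepsilon_k^2. \tag{2.12}$$
Furthermore,
$$X_k=(I+2^kB^*B)^{-1}x_1+B^*M_k^{-1}\beta_k .$$
The first term tends to $0$ because $x_1\perp\ker B$. The second has norm at most $\|b_k\|_k+\varepsilon_k$. It therefore suffices to prove that
$$\liminf_k\|b_k\|_k=0. \tag{2.13}$$

Let $D_k$ be the area factor of $\langle\cdot,\cdot\rangle_k$ on $E$. By (2.11), the two eigenvalues of $\langle\cdot,\cdot\rangle_{k+1}$ relative to $\langle\cdot,\cdot\rangle_k$ on $E$ lie in $[1,2]$. Their product is $(D_{k+1}/D_k)^2$. Since $\lambda-1\le2\log\lambda$ on $[1,2]$, the numbers $\delta_k=4\log(D_{k+1}/D_k)$ satisfy
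$$\Delta_k(b)\le\delta_k\|b\|_k^2\quad(b\in E),\qquad\text{and}\qquad D_k\le D_{k+1}\le2D_k. \tag{2.14}$$

**Step 3. An estimate while the area factor grows by a bounded amount.**

Expanding the square gives, for $b\in Y$,
$$\|\beta_k-b\|_k^2-2^{-k}\|V_k\|^2=\|c-b\|_k^2+2\langle V_k,b\rangle+\|X_k\|^2-\|x_1\|^2 .$$
When $k$ is replaced by $k+1$, the right side increases by
$$\Delta_k(c-b)+\sum_{n_k\le n<n_{k+1}}\big(2\langle v_n,b-Bx_n\rangle+\|B^*v_n\|^2\big).$$
The points $b_i$ are bounded and lie in $K$. By (1) and (2), for $b=b_i$ the last sum is at most a number $e_k\ge0$ independent of $i$, with $\sum e_k<\infty$. Hence, for $i<j$,
$$\|\beta_j-b_i\|_j^2\le\varepsilon_i^2+\varepsilon_j^2+\sum_{k=i}^{j-1}\big(e_k+\Delta_k(c-b_i)\big). \tag{2.15}$$
By (2.12) and (2.14),
$$\Delta_k(c-b_i)\le8\varepsilon_k^2+2\delta_k\|b_k-b_i\|_k^2. \tag{2.16}$$
Put $\Sigma_{ij}=\sum_{k=i}^j(\varepsilon_k^2+e_k+\Delta_k(c))$. Combining (2.12), (2.15) and (2.16), we find
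$$\|b_j-b_i\|_j^2\le18\,\Sigma_{ij}+4\sum_{k=i}^{j-1}\delta_k\|b_k-b_i\|_k^2 .$$

Now suppose that $D_j\le4D_i$, so that $\sum_{k=i}^{j-1}\delta_k\le4\log4$. Below, $C',C'',C'''$ are absolute constants. The discrete Gronwall inequality gives $\|b_k-b_i\|_k^2\le C'\Sigma_{ij}$ for $i\le k\le j$. Then (2.16) gives
$$\|b_i\|_j^2-\|b_i\|_i^2\le2\sum_{k=i}^{j-1}\big(\Delta_k(c)+\Delta_k(c-b_i)\big)\le C''\Sigma_{ij}.$$
The quadratic form $\|\cdot\|_j^2-\|\cdot\|_i^2$ is nonnegative. Consequently,
$$\begin{aligned}2\|b_i\|_i\|b_j\|_j-2\langle b_i,b_j\rangle_i&\le\|b_j-b_i\|_i^2+\big(\|b_j\|_j^2-\|b_j\|_i^2\big)\\&\le2\|b_j-b_i\|_j^2+2\big(\|b_i\|_j^2-\|b_i\|_i^2\big)\le C'''\Sigma_{ij}.\end{aligned} \tag{2.17}$$

**Step 4. Proof of (2.13).**

If $\{D_k\}$ is bounded, then $\|b_k\|_k\le(D_k/D_0)\|b_k\|_0\to0$.

Suppose instead that $D_k\to\infty$ and that (2.13) fails. Then $\|b_k\|_k\ge a>0$ for all $k\ge k_0$, for some $a$ and $k_0$. Let $k_{l+1}$ be the first index with $D_{k_{l+1}}\ge2D_{k_l}$. By (2.14), $D_{k_{l+1}}\le4D_{k_l}$. For $p_l=b_{k_l}/\|b_{k_l}\|_{k_l}$, inequality (2.17) yields
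$$\sum_l\big(1-\langle p_l,p_{l+1}\rangle_{k_l}\big)\le\frac{C'''}{2a^2}\sum_l\Sigma_{k_lk_{l+1}}<\infty .$$
Since $b_k\to0$, we have $p_l\to0$. This contradicts Lemma 1.2. ∎

**Theorem 2.3.** *Assume (C1)–(C3), and let $S$ and $T$ satisfy linear error bounds.*

*(I) If $\operatorname{rdim}F(S)+\operatorname{rdim}F(T)\le2$, then for every $x_1$ the sequences $\{x_n\}$ and $\{u_n\}$ in (1.2) converge strongly to the same point of $\Gamma$.*

*(II) For every $A$ with non-closed range, statement (I) becomes false if $2$ is replaced by $3$.*

**Proof.** (I) Write $F(S)=N_1+K_1$ and $F(T)=N_2+K_2$ as in the definition of reduced dimension, with $\dim K_1+\dim K_2\le2$.

We first show that $r_n\perp N_2$ and $s_n\perp N_1$. Let $w\in N_2$. In (1.4), replace $p$ by $p\pm tw$, divide by $t$ and let $t\to\infty$. This gives $|\langle y-T^ny,w\rangle|\le\xi_n\|w\|$ for every $y$. Since
$$y-Ty=(y-T^{n+1}y)-(Ty-T^nTy),$$
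letting $n\to\infty$ gives $y-Ty\perp N_2$ for every $y$. Summing along the orbit of $y$ gives $y-T^ny\perp N_2$. The argument for $S$ is the same.

Let $\Pi_i$ be the orthogonal projection onto $N_i^\perp$. In $Y=H_1\times H_2$ put
$$Bx=(\Pi_1x,\Pi_2Ax),\qquad K=K_1\times K_2,\qquad v_n=(\alpha_ns_n,\gamma r_n).$$
Then $B^{-1}(K)=\Gamma$ and $x_{n+1}=x_n-B^*v_n$. Moreover,
$$d(Bx_n,K)^2=d(x_n,F(S))^2+d(Ax_n,F(T))^2 .$$
Since $\|u_n-x_n\|\le\gamma\|A\|\|r_n\|$, Proposition 1.1 and the error bounds give condition (1) of Theorem 2.2.

For $b=(p,p')\in K$, inequality (1.4) and boundedness of the iterates give a constant $c_0$ such that
$$\begin{aligned}\langle v_n,b-Bx_n\rangle&=\alpha_n\langle s_n,p-u_n\rangle+\gamma\langle r_n,p'-Ax_n\rangle+\alpha_n\langle s_n,u_n-x_n\rangle\\&\le c_0\xi_n(1+\|b\|)+\gamma\|A\|\,\|s_n\|\,\|r_n\| .\end{aligned}$$
This gives condition (2). So $\{x_n\}$ converges strongly to a point of $\Gamma$, and $u_n-x_n\to0$.

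(II) Take $S=I$ and $T=P_Q$ from Theorem 2.1. They satisfy (C1) with $L=1$ and $\xi_n=0$, they satisfy linear error bounds, and $0\in\Gamma$. Their fixed point sets have reduced dimensions $0$ and $3$. ∎

**Corollary 2.4.** *Fix $A$ and parameters satisfying (C2), and let $S=I$. The sequence (1.2) converges strongly for every $x_1$ and every semi-compact $T$ satisfying (C1) and (C3) if and only if $A$ has closed range.*

**Proof.** The projection onto a compact convex set is semi-compact, so necessity follows from Theorem 2.1.

Conversely, let the range be closed. By Proposition 1.1, semi-compactness and continuity, some subsequence $Ax_{n_i}$ converges to a point of $F(T)$. The vectors $x_n-x_1$ lie in $(\ker A)^\perp$, where $A$ is bounded below. Hence $x_{n_i}$ converges to some $q\in\Gamma$. Since $\lim\|x_n-q\|$ exists, $x_n\to q$. ∎

**Corollary 2.5.** *(I) Alternating projections between two intersecting closed convex subsets of a Hilbert space converge strongly if the reduced dimensions of the sets add up to at most two.*

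*(II) In a separable infinite-dimensional Hilbert space there are closed subspaces $M,N$ and a three-dimensional closed convex cone $K\subset N^\perp$, with $M\cap(N+K)=\{0\}$, such that some sequence of alternating projections between $M$ and $N+K$ does not converge strongly.*

**Proof.** (I) Write the sets as $N_i+K_i$, and take $B$ and $K$ as in the proof of Theorem 2.3 with $A=I$. When $x_{n+1}$ is the projection of $x_n$ onto the $i$th set, let $v_n$ have $i$th component $x_n-x_{n+1}\in N_i^\perp$ and other component $0$. The projection inequality gives $\sum\|v_n\|^2<\infty$ and condition (2) with $\eta_n=0$. Also $d(Bx_n,K)=\|v_n\|$ for $n\ge2$. So Theorem 2.2 applies.

(II) Take $A=\operatorname{diag}(1,\frac12,\frac13,\dots)$ on $\ell^2$, and the cone $Q$ of Theorem 2.1. The map $Jx=(Ax,(I-A^*A)^{1/2}x)$ is a linear isometry into $\ell^2\times\ell^2$. Put $M=J(\ell^2)$, $N=\{0\}\times\ell^2$ and $K=Q\times\{0\}$. Then $M\cap(N+K)=J(A^{-1}(Q))=\{0\}$. Since $P_M=JJ^*$,
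$$P_MP_{N+K}Jx=J\big(x+A^*(P_Q-I)Ax\big).$$
Now apply Theorem 2.1 with $\gamma_n=1$. ∎

**Remark 2.6.** Theorem 2.1 shows that in [5, Theorem 2.1(II)] semi-compactness cannot be moved from $S$ to $T$, even when $T$ is a metric projection with compact three-dimensional range. This applies to every compact $A$ of infinite rank. Corollary 2.5 gives an example of Hundal's type for a subspace and a cone of the least possible reduced dimension. The optimality in Theorem 2.3 concerns the sum of the two reduced dimensions. We do not classify all pairs with a larger sum, such as $(1,2)$ and $(2,2)$, and we do not claim that the error bounds are necessary.
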